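\documentclass[10pt,onecolumn,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cn}[1]{\text{\textcircled{\tiny #1}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Analysis of Variance Reduction for Non-convex Composition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the non-convex composition of an average of $n$ outer functions with an average of $m$ inner maps. Liu, Liu and Tao proved that their variance reduced method SCVR reaches $\E\|\nabla f\|^2\le\varepsilon$ with $\cO((m+n)^{4/5}/\varepsilon)$ queries. Their proof builds a Lyapunov function whose weights satisfy a recursion with two free parameters, and then solves and tunes that recursion. We replace this by two linear inequalities between sums over one epoch. They give a closed-form condition on the step size, from which the exponent $4/5$ can be read off. The original theorem follows for all of its admissible parameters, with a bound that is never larger. The same inequalities also treat SCVRII and mini-batches.
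\end{abstract}

\section{Introduction}
We consider the finite-sum composition problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^N}\Big\{f(x)=F(G(x))=\frac1n\sum_{i=1}^nF_i\Big(\frac1m\sum_{j=1}^mG_j(x)\Big)\Big\},
\end{equation}
where $G_j:\mathbb{R}^N\to\mathbb{R}^M$ and $F_i:\mathbb{R}^M\to\mathbb{R}$ are differentiable and no convexity is assumed. The averages $G$ and $F$ are the inner and the outer function. Policy evaluation and stochastic neighbor embedding lead to objectives of this form \cite{wang,LLT}. The goal is a random point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\varepsilon$. The cost is the query complexity (QC), the number of evaluations of a single $G_j$, $\partial G_j$ or $\nabla F_i$.

One value of $G$ already costs $m$ queries. The SCVR method of Liu, Liu and Tao \cite{LLT} therefore estimates $G$ as well as $\nabla f$, at the price of a biased search direction. Their main theorem \cite[Theorem 1]{LLT} shows that the basic version, SCVRI, converges all the same, and its corollaries give the exponent $4/5$. The proofs of this result that we know use a recursively weighted Lyapunov function. A more direct condition is available for a related method, but it improves on gradient descent only when many outer functions are sampled per step, whereas SCVRI samples one. Table \ref{tab} summarizes the situation. Can a direct argument give the whole theorem?

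\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Analysis & Step size condition & Auxiliary parameters & QC with one outer sample\\
\hline\hline
Liu, Liu and Tao \cite{LLT} & through a recursion & two & $\cO((m+n)^{4/5}/\varepsilon)$\\
\hline
Liu et al.\ \cite{LLHT} ($m=n$) & through a recursion & one & $\cO(n^{4/5}/\varepsilon)$\\
\hline
Huo et al.\ \cite{huo} & closed form & none & $\cO((m+n)/\varepsilon)$\\
\hline
This paper & closed form & none & $\cO((m+n)^{4/5}/\varepsilon)$\\
\hline
\end{tabular}
\caption{Analyses of SVRG-type methods for (\ref{eq:problem}). The cost of the first epoch is omitted.}
\label{tab}
\end{table}

\subsection{Results}
Run SCVRI for $S$ epochs of $K$ steps, with step size $\eta$ and with $A$ inner samples per step. In the notation of Section \ref{sec:prelim}, where $\beta^2=B_G^4L_F^2/A$ and $\Delta$ is the initial optimality gap, Theorem \ref{thm:main} gives
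\[
2L\eta+2KL^2\eta^2+K^2\eta^2(\beta^2+2L^3\eta)\le1
\quad\Longrightarrow\quad
\E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\eta KS}.
\]
This implies the main theorem of \cite{LLT} with its exact constants (Theorem \ref{thm:LLT}). One substitution gives the query complexity $\cO(m+n+(m+n)^{4/5}/\varepsilon)$ for all $m$ and $n$ (Corollary \ref{cor:qc}).

\textbf{Mini-batch.} With $b\le(m+n)^{2/3}$ outer samples per step, the same substitution saves a factor $b^{1/5}$ (Corollary \ref{cor:mb}).

\subsection{Our Technique}
The proof in \cite{LLT} follows $f(x_k)+c_k\|x_k-x_0\|^2$ from step to step, where $x_0$ is the snapshot. It needs a second moment bound, two inner product bounds and a recursion for the distance. The resulting recursion for $c_k$ must then be solved and its parameters tuned. We instead write the search direction as $p_k+\xi_k$, where $\xi_k$ is the noise that SVRG would have if $G$ were known exactly, and compare the two sums
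\[
P=\sum_{k<K}\E\|p_k\|^2,\qquad R=\sum_{k<K}\E\|x_k-x_0\|^2 .
\]
\begin{itemize}
\item \emph{Distance.} The $p_k$ may point the same way, but the $\xi_k$ are orthogonal in $L^2$. This gives $R\lesssim K^2\eta^2P$.
\item \emph{Descent.} Beyond the decrease that we want, an epoch gains about $P$ and loses about $(\beta^2+L^3\eta)R$, both in units of $\eta$.
\end{itemize}
The gain covers the loss when $K^2\eta^2(\beta^2+L^3\eta)\lesssim1$, and this is the entire argument. It also explains the exponent. An epoch with $KL\eta\approx t$ is worth $t$ gradient steps. The two terms of the loss ask for $A\approx t^2$ and $K\approx t^3$. The inner loop then costs $t^5$ queries, which matches the cost of a snapshot at $t=(m+n)^{1/5}$.

\subsection{Related work}
SVRG is due to Johnson and Zhang \cite{JZ}. Wang, Fang and Liu \cite{wang} developed stochastic gradient methods for compositions, and Lian, Wang and Liu \cite{lian} introduced compositional SVRG for strongly convex objectives. The non-convex analysis in \cite{LLT} adapts the Lyapunov function of Reddi et al.\ \cite{reddi}. Its sequel \cite{LLHT} allows inexact snapshots and retains the recursion. Recursive estimators later lowered the complexity of (\ref{eq:problem}) to $\cO(\sqrt{m+n}/\varepsilon)$ \cite{hu}, but that bound is for a different algorithm.

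Several analyses avoid recursive weights. The closest for compositions is that of Huo et al.\ \cite{huo}. Their condition forces $KL\eta=\cO(\sqrt b)$, so for $b=1$ it credits an epoch with only a constant number of gradient steps. The direct analysis of Li and Li \cite{LL} for a single finite sum also needs a growing batch to beat gradient descent. Allen-Zhu and Hazan \cite{AH} handle $b=1$ for a single finite sum, using sub-epochs, a mirror descent inequality and a modified snapshot. Lei et al.\ \cite{lei} do so by making the epoch length random.

The individual tools below are known. Treating accumulated drift and accumulated noise separately is standard for local SGD; see Karimireddy et al.\ \cite{scaffold} and Wang et al.\ \cite{fednova}. Absorbing a summed error into its own bound appears in \cite{AH,fednova}. Keeping the negative square in the descent inequality is the device of \cite{LL,page}. Our contribution is the observation that these suffice for the biased, single-sample estimator of SCVRI when the square retained is that of $p_k$ rather than of the whole step, and that no part of the theorem of \cite{LLT} is lost in this way. The proofs use no result from these papers.

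\section{Preliminaries}\label{sec:prelim}
Vectors carry the Euclidean norm and Jacobians $\partial G_j$ the operator norm. We write $[n]=\{1,\dots,n\}$ and
\[
\phi_{ij}(x)=(\partial G_j(x))^\T\nabla F_i(G(x)),\qquad\text{so that}\qquad \nabla f=\frac1{mn}\sum_{i,j}\phi_{ij}.
\]
The assumptions are those of \cite{LLT}. All constants are positive, and we shorten their $L_f$ to $L$.

\begin{assumption}\label{as:1}
Each $G_j$ satisfies $\|\partial G_j\|\le B_G$, and is therefore $B_G$-Lipschitz. Each $\nabla F_i$ is $L_F$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:2}
Each $\phi_{ij}$ is $L$-Lipschitz.\footnote{Assumption 3 of \cite{LLT} is misprinted with $G(x)$ in both terms of the difference. We state the form used in the proofs there, which is also Assumption 4 of \cite{LLHT}.} In particular $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[not needed for SCVRI]\label{as:3}
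Each $\partial G_j$ is $L_G$-Lipschitz, and $\|\nabla F_i\|\le B_F$ for each $i$.
\end{assumption}

We put $\beta^2=B_G^4L_F^2/A$ and $\Delta=f(\tilde x_0)-\inf f<\infty$, where $\tilde x_0$ is the starting point. The notation $\cO(\cdot)$ hides $\Delta$ and the constants in the assumptions. Within an epoch the iterates are $x_0,\dots,x_K$, and $\E_k$ denotes expectation given all samples drawn before step $k$. Every random variable takes finitely many values, so all expectations are finite. We use one elementary fact about sampling. If $Z$ is the average of $q$ independent random vectors, each of norm at most $c$, then
\begin{equation}\label{eq:var}
\E\|Z-\E Z\|^2\le c^2/q .
\end{equation}

\section{Variance reduction method I for the non-convex composition problem}
Algorithm \ref{alg} is SCVRI \cite[Algorithm 1]{LLT}. All indices are drawn uniformly and independently. A multiset used as a subscript denotes an average, as in $G_{\mathcal A}=\frac1{|\mathcal A|}\sum_{j\in\mathcal A}G_j$. The statements of this section are proved in Sections \ref{sec:bound} and \ref{sec:proof}.

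\begin{algorithm}[h]
\caption{SCVRI}\label{alg}
\begin{algorithmic}
\Require $K$, $S$, $A$, $\eta$, $\tilde x_0$
\For{$s=0,\dots,S-1$}
\State Set $x_0=\tilde x_s$ and compute $G(x_0)$, $\partial G(x_0)$, $\nabla f(x_0)$ \Comment{$2m+n$ queries}
\For{$k=0,\dots,K-1$}
\State Draw a multiset $\mathcal A$ of $A$ indices from $[m]$, and draw $i\in[n]$, $j\in[m]$
\State $\hat G_k=G_{\mathcal A}(x_k)-G_{\mathcal A}(x_0)+G(x_0)$ \Comment{$2A$ queries}
\State $v_k=(\partial G_j(x_k))^\T\nabla F_i(\hat G_k)-\phi_{ij}(x_0)+\nabla f(x_0)$ \Comment{$4$ queries}
\State $x_{k+1}=x_k-\eta v_k$
\EndFor
\State $\tilde x_{s+1}=x_K$
\EndFor
\State \textbf{Output:} $\hat x$, uniform among the $KS$ iterates $x_k$ with $0\le k<K$ and $0\le s<S$
\end{algorithmic}
\end{algorithm}

\subsection{Upper bound of the estimator}
Only the following property of $v_k$ will be used.

\begin{definition}\label{def}
An estimator has type $(\beta,\sigma)$ if $v_k=p_k+\xi_k$, where $p_k$ and $\xi_k$ depend only on the samples drawn up to and including step $k$, and
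\[
\E_k\|p_k-\nabla f(x_k)\|^2\le\beta^2\|x_k-x_0\|^2,\qquad
\E_k\xi_k=0,\qquad
\E_k\|\xi_k\|^2\le\sigma^2\|x_k-x_0\|^2 .
\]
\end{definition}

\begin{lemma}\label{lem:I}
Under Assumptions \ref{as:1} and \ref{as:2}, the estimator of Algorithm \ref{alg} has type $(\beta,L)$.
\end{lemma}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:main}
Let $\nabla f$ be $L$-Lipschitz, and run Algorithm \ref{alg} with any estimator of type $(\beta,\sigma)$, where $\beta,\sigma\ge0$ are arbitrary. If $\eta>0$ and
\begin{equation}\label{eq:cond}
2L\eta+2K\sigma^2\eta^2+K^2\eta^2(\beta^2+2L\sigma^2\eta)\le1,
\end{equation}
then $\E\|\nabla f(\hat x)\|^2\le 2\Delta/(\eta KS)$.
\end{theorem}

The next statement is \cite[Theorem 1]{LLT}, with the middle term of (\ref{eq:LLT}) added. The conditions $c_K\ge0$ and $u>0$ are implicit there: the proof divides by $u$, and the corollaries take $c_K=0$.

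\begin{theorem}\label{thm:LLT}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold. Let $h,d,\eta>0$, $V=2L^2+\beta^2$ and $c_K\ge0$. For $0\le k<K$ put
\begin{align*}
c_k&=c_{k+1}\Big(1+\Big(\frac1h+\frac1d+d\beta^2\Big)\eta+4V\eta^2\Big)+\frac{\beta^2\eta}2+2LV\eta^2,\\
u_k&=(1/2-c_{k+1}h)\eta-(2L+4c_{k+1})\eta^2 .
\end{align*}
If $u=\min_ku_k>0$, then the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:LLT}
\E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\eta KS}\le\frac{\Delta}{uKS}.
\end{equation}
\end{theorem}

\begin{remark}
The numbers $c_k$, $h$ and $d$ occur here only because they occur in the original statement. To deduce Theorem \ref{thm:LLT} we just check that $u_0>0$ puts us in the setting of Theorem \ref{thm:main}. The complexity bounds do not use them.
\end{remark}

\subsection{Query complexity analysis}
\begin{corollary}\label{cor:qc}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold. For a real $t\ge1$, run Algorithm \ref{alg} with
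\[
K=\lceil t^3\rceil,\qquad \eta=\frac t{4LK},\qquad A=\big\lceil B_G^4L_F^2t^2/L^2\big\rceil .
\]
Then $\E\|\nabla f(\hat x)\|^2\le8L\Delta/(tS)$. For $t=(m+n)^{1/5}$ the query complexity is $\cO(m+n+(m+n)^{4/5}/\varepsilon)$.
\end{corollary}

\begin{remark}
The choice $t=n^{\alpha/2}$ gives the rate $\cO(n^\alpha/(KS))$ of \cite[Corollary 1]{LLT}. For $m=n^{m_0}$ the complexity is $\cO(n^{4/5}/\varepsilon)$ if $m_0\le1$ and $\cO(n^{4m_0/5}/\varepsilon)$ if $m_0>1$, as in \cite{LLT}. The additive $m+n$, left out there, is the cost of running at least one epoch. If $G(x_k)$ is computed exactly, the estimator has type $(0,L)$. For $m=1$ and $t=n^{1/3}$ we thus also obtain the $\cO(n+n^{2/3}/\varepsilon)$ bound for SVRG \cite{reddi,AH}.
\end{remark}

\section{Variance reduction method II and mini-batches}
The other methods of \cite{LLT} replace $i$ and $j$ by multisets $\mathcal I$ of $b$ indices from $[n]$ and $\mathcal B$ of $B$ indices from $[m]$. Put $\partial\hat G_k=\partial G_{\mathcal B}(x_k)-\partial G_{\mathcal B}(x_0)+\partial G(x_0)$. The pseudocode of \cite[Algorithm 3]{LLT} offers two estimators,
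\begin{align}
v_k&=(\partial\hat G_k)^\T\nabla F_{\mathcal I}(\hat G_k)-(\partial G(x_0))^\T\nabla F_{\mathcal I}(G(x_0))+\nabla f(x_0),\label{eq:v1}\\
v_k&=(\partial G_{\mathcal B}(x_k))^\T\nabla F_{\mathcal I}(\hat G_k)-(\partial G_{\mathcal B}(x_0))^\T\nabla F_{\mathcal I}(G(x_0))+\nabla f(x_0).\label{eq:v2}
\end{align}
SCVRII is (\ref{eq:v1}) with $b=1$. A step costs $2(A+B+b)$ queries. In this section Assumptions \ref{as:1}--\ref{as:3} hold, and $\gamma^2=B_F^2L_G^2/B$.

\begin{lemma}\label{lem:II}
Both estimators have type $(\beta,\sigma)$, with $\sigma^2=L^2/b+\gamma^2$ for (\ref{eq:v1}) and $\sigma^2=L^2\min\{1,1/b+1/B\}$ for (\ref{eq:v2}).
\end{lemma}

Theorem \ref{thm:main} therefore applies to both.

\begin{corollary}\label{cor:mb}
Let $1\le b\le(m+n)^{2/3}$ and $t=(b(m+n))^{1/5}$. Take $K=\lceil t^3/b\rceil$ and $B=\lceil b\max\{1,B_F^2L_G^2/L^2\}\rceil$, with $\eta$ and $A$ given by the formulas of Corollary \ref{cor:qc}. With either estimator the query complexity is
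\[
\cO\big(m+n+(m+n)^{4/5}b^{-1/5}/\varepsilon\big),
\]
which is $\cO(m+n+(m+n)^{2/3}/\varepsilon)$ at $b=\lfloor(m+n)^{2/3}\rfloor$.
\end{corollary}

\begin{remark}\label{rem:variants}
Theorems 2 and 3 of \cite{LLT} are the analogues of Theorem \ref{thm:LLT} for SCVRII, with $V=L^2+\beta^2+\gamma^2$, and for mini-batches, with $V=L^2+(\beta^2+\gamma^2)/b$. Appendix A proves (\ref{eq:LLT}) whenever $V\ge\sigma^2$. By Lemma \ref{lem:II} this gives the first of them in full. It gives the second for (\ref{eq:v2}), and for (\ref{eq:v1}) when $\gamma\le L$. For (\ref{eq:v1}) with $b>1$ and $\gamma>L$ we obtain it only with $\gamma^2$ in place of $\gamma^2/b$, because the $b$ outer samples share one Jacobian estimate. We make no claim about the query counts in \cite{LLT} for larger $b$ or for parallel evaluation.
\end{remark}

\section{Bound analysis}\label{sec:bound}
In this section we condition on the samples drawn before step $k$, and write $\delta=\|x_k-x_0\|$.

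\medskip\noindent\textbf{Proof of Lemma \ref{lem:I}:}
\begin{proof}
We have $v_k=p_k+\xi_k$ with
\begin{align*}
\xi_k&=\phi_{ij}(x_k)-\phi_{ij}(x_0)-\big(\nabla f(x_k)-\nabla f(x_0)\big),\\
p_k&=\nabla f(x_k)+(\partial G_j(x_k))^\T\big(\nabla F_i(\hat G_k)-\nabla F_i(G(x_k))\big).
\end{align*}
Here $\xi_k$ is a vector of norm at most $L\delta$ minus its mean, so $\E_k\xi_k=0$ and $\E_k\|\xi_k\|^2\le L^2\delta^2$. Likewise $\hat G_k-G(x_k)$ is the centered average of $A$ independent vectors $G_l(x_k)-G_l(x_0)$ of norm at most $B_G\delta$. By Assumption \ref{as:1} and (\ref{eq:var}),
\[
\E_k\|p_k-\nabla f(x_k)\|^2\le B_G^2L_F^2\,\E_k\|\hat G_k-G(x_k)\|^2\le\beta^2\delta^2.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:II}:}
\begin{proof}
For (\ref{eq:v1}), let $\phi_i=\frac1m\sum_j\phi_{ij}$, which is $L$-Lipschitz. Then $v_k=p_k+\xi'+\xi''$ with
\begin{align*}
p_k&=\nabla f(x_k)+(\partial G(x_k))^\T\big(\nabla F_{\mathcal I}(\hat G_k)-\nabla F_{\mathcal I}(G(x_k))\big),\\
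\xi'&=\phi_{\mathcal I}(x_k)-\phi_{\mathcal I}(x_0)-\big(\nabla f(x_k)-\nabla f(x_0)\big),\qquad
\xi''=\big(\partial\hat G_k-\partial G(x_k)\big)^\T\nabla F_{\mathcal I}(\hat G_k).
\end{align*}
The bound for $p_k$ follows as above. By (\ref{eq:var}), $\xi'$ is centered with variance at most $L^2\delta^2/b$. Given $\mathcal A$ and $\mathcal I$, the vector $\xi'$ is fixed, and $\xi''$ is the centered average of $B$ independent vectors of norm at most $L_GB_F\delta$. So $\xi_k=\xi'+\xi''$ is centered, the two variances add, and $\E_k\|\xi_k\|^2\le(L^2/b+\gamma^2)\delta^2$.

Estimator (\ref{eq:v2}) is the average of the SCVRI estimator over the $bB$ pairs in $\mathcal I\times\mathcal B$, so we average the decomposition from Lemma \ref{lem:I}. Convexity preserves the bound for $p_k$. Two of the $bB$ centered noise terms are independent unless they share a draw, and in that case their expected inner product is at most $L^2\delta^2$. The fraction of ordered pairs of terms that share a draw is at most $\min\{1,1/b+1/B\}$.
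\end{proof}

\section{Proof of convergence and complexity analyses}\label{sec:proof}
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
\begin{proof}
Fix an epoch. Put $g_k=\nabla f(x_k)$, $P=\sum_{k<K}\E\|p_k\|^2$ and $R=\sum_{k<K}\E\|x_k-x_0\|^2$.

\emph{Distance.} We have $x_k-x_0=-\eta\sum_{l<k}p_l-\eta\sum_{l<k}\xi_l$. Apply Cauchy--Schwarz to the first sum. The terms of the second are orthogonal in $L^2$, since $\E_l\xi_l=0$. Hence
\begin{equation}\label{eq:rk}
\E\|x_k-x_0\|^2\le2k\eta^2P+2\sigma^2\eta^2\sum_{l<k}\E\|x_l-x_0\|^2,
\end{equation}
and summing over $k<K$ gives
\begin{equation}\label{eq:dist}
(1-2K\sigma^2\eta^2)R\le K^2\eta^2P .
\end{equation}

\emph{Descent.} Since $\nabla f$ is $L$-Lipschitz,
\[
f(x_{k+1})\le f(x_k)-\eta\langle g_k,p_k+\xi_k\rangle+L\eta^2\big(\|p_k\|^2+\|\xi_k\|^2\big).
\]
Now $\E\langle g_k,\xi_k\rangle=0$ and $2\langle g_k,p_k\rangle=\|g_k\|^2+\|p_k\|^2-\|p_k-g_k\|^2$. Summing over $k<K$ and using Definition \ref{def}, we get
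\begin{equation}\label{eq:desc}
\frac2\eta\,\E[f(x_0)-f(x_K)]\ge\sum_{k<K}\E\|g_k\|^2+(1-2L\eta)P-(\beta^2+2L\sigma^2\eta)R .
\end{equation}

The last two terms have a nonnegative sum, because
\[
(1-2L\eta)P\overset{\cn1}{\ge}\frac{1-2L\eta-2K\sigma^2\eta^2}{K^2\eta^2}\,R\overset{\cn2}{\ge}(\beta^2+2L\sigma^2\eta)R,
\]
where $\cn1$ uses (\ref{eq:dist}) and $0\le1-2L\eta\le1$, and $\cn2$ is (\ref{eq:cond}). Thus $\sum_{k<K}\E\|g_k\|^2\le\frac2\eta\E[f(\tilde x_s)-f(\tilde x_{s+1})]$. Sum over the $S$ epochs and divide by $KS$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:LLT}:}
\begin{proof}
All $c_k$ are nonnegative, so $u\le\eta/2$. This is the second inequality in (\ref{eq:LLT}). For the first we verify the hypothesis of Theorem \ref{thm:main}. The inequality $u_0>0$ says that
\begin{equation}\label{eq:u0}
4L\eta+2(h+4\eta)c_1<1 .
\end{equation}
If $K=1$, the only direction in an epoch is $v_0=\nabla f(x_0)$. It has type $(0,0)$, for which (\ref{eq:u0}) implies (\ref{eq:cond}).

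Let $K\ge2$, $\theta=\eta/h$ and $U=\beta^2\eta/2+2LV\eta^2$. From $c_k\ge(1+\theta)c_{k+1}+U$ we get $c_1\ge U\sum_{j=0}^{K-2}(1+\theta)^j$. Keeping the terms of degree at most two in $\theta$, and using $1+z^2/2\ge z$, we have for every integer $j\ge0$
\begin{equation}\label{eq:binom}
(h+4\eta)(1+\theta)^j=h(1+4\theta)(1+\theta)^j\ge h\big(1+(j+4)\theta+j^2\theta^2/2\big)\ge(2j+4)\eta .
\end{equation}
Since $\sum_{j=0}^{K-2}(2j+4)=K^2+K-2\ge K^2$, inequality (\ref{eq:u0}) yields
\[
4L\eta+K^2\eta^2(\beta^2+8L^3\eta)<1 .
\]
As $2KL^2\eta^2\le L\eta+K^2L^3\eta^3$, condition (\ref{eq:cond}) holds with $\sigma=L$. Lemma \ref{lem:I} and Theorem \ref{thm:main} finish the proof.
\end{proof}

\noindent\textbf{Proof of Corollaries \ref{cor:qc} and \ref{cor:mb}:}
\begin{proof}
Put $b=1$ in the case of Corollary \ref{cor:qc}. In both cases $1\le b\le t^2$, and the chosen parameters satisfy
\[
\beta\le L/t,\qquad \sigma^2\le2L^2/b,\qquad KL\eta=t/4,\qquad L\eta\le b/(4t^2).
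\]
The left side of (\ref{eq:cond}) is therefore at most $\frac12+\frac1{4t}+\frac1{16}+\frac1{16}<1$. Theorem \ref{thm:main} gives $\E\|\nabla f(\hat x)\|^2\le8L\Delta/(tS)$, so $S=1+\lfloor8L\Delta/(t\varepsilon)\rfloor$ epochs suffice. An epoch has $K\le2t^3/b$ steps of $\cO(t^2)$ queries each. Its cost is $\cO(m+n+t^5/b)$, which is $\cO(m+n)$ for $t=(b(m+n))^{1/5}$. Multiplying by $S$ gives both bounds.
\end{proof}

\section{Conclusions}
The convergence of SCVR rests on two inequalities, (\ref{eq:dist}) and (\ref{eq:desc}). They imply the main theorem of Liu, Liu and Tao with its constants, and they give the exponent $4/5$ with no Lyapunov function and no recursion to solve. The estimator enters only through the numbers $\beta$ and $\sigma$, so another snapshot-based estimator can be analyzed by bounding these two numbers.

\appendix
\section*{Appendix A. Exact constants for the variants}
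This appendix is used only in Remark \ref{rem:variants}.

\begin{lemma}
The conclusion of Theorem \ref{thm:LLT} holds for any estimator of type $(\beta,\sigma)$ when $c_k$ is defined with any $V\ge\sigma^2$.
\end{lemma}
\begin{proof}
Inequalities (\ref{eq:rk}) and (\ref{eq:desc}) were derived without (\ref{eq:cond}). Let $a=2\sigma^2\eta^2$, and let $\theta$ and $U$ be as in the proof of Theorem \ref{thm:LLT}. Since $a\sum_{i<l}(1+a)^i=(1+a)^l-1$, induction in (\ref{eq:rk}) gives $\E\|x_{j+1}-x_0\|^2\le2\eta^2P\sum_{i=0}^j(1+a)^i$. By $\sum_{i=l}^j\binom il\le(j-l+1)\binom jl$ and then (\ref{eq:binom}) with $j-l$ in place of $j$,
\[
2\eta\sum_{i=0}^j(1+a)^i\le\sum_{l=0}^j\binom jla^l\cdot2(j-l+1)\eta\le(h+4\eta)(1+\theta+a)^j .
\]
As $a\le4V\eta^2$, the definition of $c_k$ gives $c_1\ge U\sum_{j=0}^{K-2}(1+\theta+a)^j$. Summing over $0\le j\le K-2$, we obtain $UR\le\eta(h+4\eta)c_1P$. With (\ref{eq:u0}) this shows
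\[
(\beta^2+2L\sigma^2\eta)R\le\frac{2U}\eta R\le2(h+4\eta)c_1P\le(1-2L\eta)P .
\]
So the last two terms of (\ref{eq:desc}) again have a nonnegative sum. Summing over the epochs and using $u\le\eta/2$ gives (\ref{eq:LLT}).
\end{proof}

\end{document}
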